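# Non-perturbative corrections to the spectral ramp of a disordered wire from the unitary replica nonlinear σ model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study level correlations in the fermionic replica nonlinear σ model of a closed quasi-one-dimensional wire with unitary symmetry and conductance $g$. The $1/g$ expansion about the homogeneous replica-symmetry-breaking saddle points leaves the ramp and plateau of the form factor $K(\tau)$ unchanged at every order. We show that this expansion is Borel summable. For its sum we find the exact exponential rate and the sign of $K(\tau)-\min(\tau,1)$ as $g\to\infty$, at every fixed $\tau>0$ except one time $\tau_c\approx0.619$, where we obtain an upper bound. The rate is the action of a spatially inhomogeneous saddle point. Along the ramp this saddle point switches at $\tau_c$ from the non-compact to the compact sector, and the correction changes sign.

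## I. INTRODUCTION

Efetov [1] derived Wigner–Dyson statistics for a disordered metal from the spatially homogeneous mode of the supersymmetric nonlinear σ model. In the unitary class the resulting form factor is a ramp followed by a plateau,
$$K_0(\tau)=\min(\tau,1),\tag{1.1}$$
where $\tau$ is time in units of the Heisenberg time.

Replicas were long thought unable to reproduce this result [2]. Kamenev and Mézard [3] and Yurkevich and Lerner [4] recovered it at large frequency from homogeneous saddle points that break replica symmetry. Zirnbauer [5] conjectured that their prescription is perturbatively equivalent to supersymmetry. Kanzieper [6] and Splittorff and Verbaarschot [7] then made the zero-dimensional calculation exact by using integrability. Ref. [4] ends with a further question: can the compact fermionic theory also yield *inhomogeneous, non-compact* saddle points, such as that of Muzykantskii and Khmelnitskii [8]?

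This question bears on the accuracy of Eq. (1.1) at finite conductance $g$. The $1/g^2$ correction is known [9,10], as are the Gaussian fluctuations about the homogeneous saddle points [11,12,3]. For a wire the Gaussian theory gives, with exponential accuracy,
$$K-K_0\approx\operatorname{sgn}(\tfrac12-\tau)\,\exp\big[-\pi^2g\min(\tau,|1-\tau|)\big].\tag{1.2}$$
The supersymmetric transfer matrix has been used for the crossover to localization [13] and for long wires [14]. Inhomogeneous saddle points have been applied semiclassically to other observables [8,10,15], including transmission within the replica model [16]. We know of no determination of the true deviation from the ramp.

Here we determine it for the unitary σ model of a wire. Let $\mathbf K,\mathbf E$ be the complete elliptic integrals with parameter $\kappa=k^2\in(-\infty,1)$. Define $\mathcal S(u)$ for $u>0$ by
$$u=\mathbf E/\mathbf K,\qquad \mathcal S=4\mathbf K\,\big|\mathbf E-(1-\kappa)\mathbf K\big|.\tag{1.3}$$
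The equation $\mathcal S(\tau)=\mathcal S(1+\tau)$ has a single root $\tau_c$, which lies in $(\frac12,1)$. Numerically, $\tau_c\approx0.619$. We prove that, for fixed $\tau\ne\tau_c$ and $g\to\infty$,
$$K-K_0=\operatorname{sgn}(\tau_c-\tau)\,e^{-g\mathcal S_*(\tau)+o(g)},\qquad \mathcal S_*(\tau)=\min\{\mathcal S(\tau),\mathcal S(1+\tau)\}.\tag{1.4}$$
Away from $\tau=1$ and $\tau_c$, this is a sharp lower bound on the error of every finite-order improvement of the calculation in Ref. [4].

The main difficulty lies on the ramp. There our exact expression for $K$ is of order one, and the term $\tau$ must be removed with an error smaller than (1.4). We do this by means of an exact identity for integrals along light rays in six dimensions.

Section II defines the model and states the result precisely. Section III takes the replica limit, Section IV finds the saddle points, and Section V proves Eq. (1.4). Section VI discusses the consequences. The appendices contain two estimates and a comparison with supersymmetry.

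## II. FORMULATION OF THE PROBLEM

Let $\omega$ be the level separation in units of $1/\pi$ times the mean level spacing. Put $z=-i\omega$ with $\operatorname{Re}z>0$, and $t=1/g$, with $g$ normalized as in Ref. [10]. For a wire with free ends the functional of Ref. [4] is
$$\mathcal F=\int_0^1dx\,\operatorname{Tr}\Big[\frac g8(\partial_xQ)^2+\frac z2\Lambda Q\Big],\qquad Q\in \mathsf U(2n)/\mathsf U(n)\times\mathsf U(n),\tag{2.1}$$
where $\Lambda=\operatorname{diag}(1_n,-1_n)$. The functional integral is defined by its transfer operator. In terms of the eigenvalues $\lambda_i$ of the retarded block of $Q$,
$$Z_n(z,t)\propto\int_{[-1,1]^n}\!d\lambda\;\Delta^2\,\big[e^{t\nabla^2-z\sum_i\lambda_i}\,1\big],\qquad \nabla^2=\Delta^{-2}\sum_i\partial_i(1-\lambda_i^2)\Delta^2\partial_i .\tag{2.2}$$
Here $\Delta$ is the Vandermonde determinant and $Z_n(0,t)=1$.

Expand (2.2) in $t$, and split each integral as $\int_{-1}^\infty-\int_1^\infty$. This gives a sum over the saddle-point manifolds of Ref. [4]:
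$$\hat Z_n\equiv\frac{Z_n}{c_n}=\sum_{p\ge0}(-1)^p(F_n^p)^2\,\frac{e^{z(n-2p)}}{(2z)^{(n-p)^2+p^2}}\,A_p(n;z,t),\qquad F_n^p=\prod_{j=1}^p\frac{\Gamma(j)}{\Gamma(n+1-j)}.\tag{2.3}$$
The constants $c_n$ are chosen so that $A_p(n;z,0)=1+O(1/z)$. In particular $c_0=c_1=1$.

We shall see that the coefficient of each $t^kz^j$ in $A_p$ is a polynomial in $n$. The prescription of Ref. [4] therefore applies term by term:
$$S_2=\lim_{n\to0}n^{-2}\partial_z^2\hat Z_n .\tag{2.4}$$
The two-level correlation function and the form factor are defined by
$$R_2=\tfrac12\operatorname{Re}(S_2-1),\qquad S_2-1=4\int_0^\infty e^{-2z\tau}K(\tau)\,d\tau .\tag{2.5}$$

**Theorem.** *(a) The limit (2.4) exists as a power series in $t$. For $k\ge1$ the coefficient of $t^k$ is a polynomial in $z$ plus $e^{-2z}$ times a polynomial, so it contributes to $K$ only at $\tau=0$ and $\tau=1$.*

*(b) For $\operatorname{Re}z>0$ and $g>1$ the series is Borel summable. The form factor $K$ of its sum is smooth for $\tau>0$.*

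*(c) This $K$ satisfies Eq. (1.4) as $g\to\infty$, for every fixed positive $\tau\neq\tau_c$. At $\tau_c$ one has $|K-K_0|\le e^{-g\mathcal S_*(\tau_c)+o(g)}$.*

Appendix C shows that the Borel sum equals the supersymmetric transfer-matrix expression exactly. Thus (c) holds for that expression too.

## III. REPLICA LIMIT FOR A WIRE

We begin with the dependence on $n$. On functions of the power sums $m_j=\sum_ix_i^j$, with $m_0=n$,
$$L_r\equiv\Delta^{-2}\sum_i\partial_ix_i^r\Delta^2\partial_i=\sum_{j,k\ge1}jk\,m_{j+k+r-2}\,\partial_{m_j}\partial_{m_k}+\sum_{j\ge1}j\!\!\sum_{b+c=j+r-2}\!\!m_bm_c\,\partial_{m_j}.\tag{3.1}$$
In the variables $\lambda_i$ we have $\nabla^2=L_0-L_2$. Each order of the bracket in (2.2) is therefore $e^{-z\sum\lambda_i}$ times a polynomial in $n$, $z$ and the power sums.

In the $p$-th term put $\lambda=-1+x/z$ for $n-p$ variables and $\lambda=1+y/z$ for the others. Expand the cross factor $\prod[1+(y_j-x_i)/2z]^2$ in $1/z$ through its logarithm. What remains are averages of power sums with the Laguerre weight $\Delta^2e^{-m_1}$, whose normalization gives the prefactors in (2.3). Integration by parts gives
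$$\langle L_1P\rangle=d\,\langle P\rangle$$
for $P$ homogeneous of degree $d$. By induction on $d$, these averages are polynomials in the number of variables. This proves the polynomial dependence on $n$.

For $p=0$ the result is
$$A(n)\equiv A_0(n;z,t)=\big\langle e^{m_1}\exp(2tzL_1-tL_2-m_1)\,1\big\rangle .\tag{3.2}$$
This is a power series in $t$ and $tz$ with constant term 1, and $A(0)=1$. The substitution $m_j\to(-1)^{j-1}m_j$, $j\ge0$, preserves $m_1$, $L_1$ and the recursion for the averages. It reverses the signs of $n$ and $L_2$. Hence
$$A_0(-n;z,t)=A_0(n;-z,-t).\tag{3.3}$$

Next we adapt the Toda lattice method of Refs. [6,7], taking the length of the wire as the Toda time. Let $\mathcal D=\partial_\lambda(1-\lambda^2)\partial_\lambda$, $H=t\mathcal D-z\lambda$ and $e_n=\sum_{j<n}j(j+1)$. Then $\Delta\nabla^2\Delta^{-1}=\sum_i\mathcal D_i+e_n$, so
$$Z_n=e^{te_n}\det\big[(P_j,e^HP_k)\big]_{0\le j,k<n},$$
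where $P_j$ are the orthonormal Legendre polynomials. The polynomial $H^j1$ has degree $j$ and leading coefficient $(-z)^j$. Changing to this basis gives
$$\det\big[\partial_s^{j+k}Z_1(sz,st)\big]_{0\le j,k<n}=\text{const}\cdot z^{n(n-1)}e^{-ste_n}Z_n(sz,st).$$
Write $\mathcal Lf=\partial_s^2f(sz,st)|_{s=1}$. Sylvester's identity for Hankel determinants yields
$$\mathcal L\ln\hat Z_n=4n^2z^2e^{-2nt}\,\hat Z_{n+1}\hat Z_{n-1}/\hat Z_n^2 .\tag{3.4}$$
The constant $4n^2$ is fixed by taking $t=0$ and $z\to\infty$.

Put $B=A_1/A_0$ and $J(n)=e^{-2nt}A(n+1)A(n-1)/A(n)^2$. The terms of order $1$ and $e^{-2z}$ in (3.4) read
$$n^2+\mathcal L\ln A(n)=n^2J(n),$$
$$\mathcal L\big[(2z)^{2n-2}e^{-2z}B(n)\big]=J(n)(2z)^{2n}e^{-2z}\Big[B(n+1)-\frac{2n^2B(n)}{(2z)^2}+\frac{n^2(n-1)^2B(n-1)}{(2z)^4}\Big].$$
Coefficient by coefficient these are polynomial identities, valid for all integers $n\ge2$. They therefore hold for all $n$.

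The operator $\mathcal L$ multiplies $t^kz^j$ by $(k+j)(k+j-1)$. The first identity thus forces the $O(n)$ term of $\ln A$ to be independent of $z$. Since $F_n^p=O(n^p)$, the limit (2.4) exists. It equals $1+\partial_z^2\Phi$, where $\Phi$ is the coefficient of $n^2$ in $\ln\hat Z_n$. The two identities and (3.3) give
$$\mathcal L\Phi=W\equiv4z^2Z_+Z_-,\qquad Z_+=\frac12\int_{-1}^1\!d\lambda\;e^{t\mathcal D-z\lambda}1,\qquad Z_-=\frac12\int_1^\infty\!d\lambda\;e^{-t\mathcal D-z\lambda}1 .\tag{3.5}$$
The non-compact factor $Z_-=e^{-z}A(-1)/2z$ has come from the compact theory by polynomial continuation alone.

It remains to fix the constants of integration. The coefficient $W_k$ of $t^k$ in $W$ is a polynomial minus $w_k$, where
$$\sum_kw_k(z)\,t^k=4z^2Z_-(z,t)Z_-(z,-t).$$
Each $w_k$ is $e^{-2z}$ times a polynomial. We claim that
$$\int_0^\infty s^{k-2}w_k(s)\,ds=\int_0^\infty s^{k-1}w_k(s)\,ds=0\qquad(k\ge2).\tag{3.6}$$
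To prove this, consider the series $U_s=\exp\{s[t(\mathcal D_2-\mathcal D_1)-\lambda_1-\lambda_2]\}1$ on $[1,\infty)^2$. The integral of its $t^k$ coefficient over $\lambda_1,\lambda_2$ is $s^{k-2}w_k(s)$. Direct differentiation gives $(\mathcal D_2-\mathcal D_1)(\lambda_1+\lambda_2)^{-1}=0$. Integrating the evolution equation over $s$, we find by induction on the order that
$$\int_0^\infty U_s\,ds=(\lambda_1+\lambda_2)^{-1},$$
with no dependence on $t$. Now integrate this identity and its square over $\lambda_1,\lambda_2$. For the square use $\int U_sU_{s'}=\int U_{s+s'}$, which follows from the symmetry of $\mathcal D$. The $t^k$ coefficient of $U_s$ is $O(s^ke^{-s(\lambda_1+\lambda_2)/2})$, so all integrals converge absolutely at orders $k\ge2$. This gives (3.6).

For $k\ge2$, the function $\int_0^1(1-s)s^{k-2}W_k(sz)\,ds$ solves the $t^k$ component of (3.5). By (3.6) it is a polynomial plus $e^{-2z}$ times a Laurent polynomial. The latter has no negative powers, since the function is entire. At this order $\mathcal L$ is injective on polynomials and on $e^{-2z}$ times Laurent series in $1/z$. The function is therefore $\Phi_k$.

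For $k=0$ we have $z^2\Phi_0''=W_0=1-e^{-2z}$. For $k=1$ we have $w_1=0$, and both $\Phi_1$ and $W_1$ are linear in $z$. Altogether, with $W''=\partial_z^2W$,
$$S_2(z,t)=1+\frac2z+\int_0^1(1-s)\,W''(sz,st)\,ds .\tag{3.7}$$
This proves (a). Appendix A shows that (3.7), with the actual semigroups in (3.5), is the Borel sum of its expansion.

As a check, $45W_2=12z^2+1-(2z^2-4z+1)e^{-2z}$. This gives $\delta R_2=2\sin^2\omega/(45g^2)$, the result of Kravtsov and Mirlin [9,10].

## IV. INHOMOGENEOUS SADDLE POINTS

Let $X_s$ and $Y_s$ be independent Brownian motions on the unit hyperboloid in $\mathbb R^{1,2}$ and the unit sphere in $\mathbb R^3$. Each starts at a fixed point and has generator $t$ times the Laplacian. Put
$$\mathbf M_s=\int_0^sX_{s'}\,ds',\qquad \mathbf N_s=\int_0^sY_{s'}\,ds' .$$
Their Minkowski and Euclidean lengths satisfy $M_s\ge s\ge N_s$.

Apply the Feynman–Kac formula to (3.5). By symmetry, the integral over the starting point may be replaced by an integral over the polar axis. Hence
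$$Z_-(sz,st)=\mathbb E\,\frac{e^{-zM_s}}{2zM_s},\qquad Z_+(sz,st)=\mathbb E\,\frac{\sinh zN_s}{zN_s}.\tag{4.1}$$
Substituting in (3.7) and inverting the Laplace transform gives
$$K(\tau)=1-2\tau^2\int_0^1(1-s)f(2\tau,s)\,ds,\tag{4.2}$$
where $f$ is defined by
$$\int h(a)f(a,s)\,da=\mathbb E\,\frac{h(M_s+N_s)-h(M_s-N_s)}{M_sN_s}.\tag{4.3}$$
Appendix B justifies the inversion and shows that $K$ is smooth, which completes (b).

We use Schilder's theorem for complete manifolds with Ricci curvature bounded below [17]. On a finite interval, with the uniform topology, the action
$$I=\tfrac14\int(|\dot X|^2+|\dot Y|^2)\,ds$$
has compact level sets. As $g\to\infty$, a closed set of paths has probability at most $e^{-g\inf I+o(g)}$, and an open set at least $e^{-g\inf I+o(g)}$. The infimum is taken over the set.

We need two minimal actions on $[0,1]$:
$$\min_{M_1\ge2u-1}I=\mathcal S(u)\quad(u\ge1),\qquad\min_{N_1\le2v-1}I=\mathcal S(v)\quad(\tfrac12\le v\le1).\tag{4.4}$$
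Minimizers exist by compactness. The cases $u=1$ and $v=1$ are trivial, and otherwise the minimizer is not constant. On the sphere the constraint fixing the vector $\mathbf N_1$ is then regular. On the hyperboloid the constraint fixing $M_1$ is regular, and has the same differential as $\int e\cdot X\,ds$ with $e=\mathbf M_1/M_1$.

In both cases the Lagrange equations describe a pendulum with some axis $e$. Both ends are free, because the problem is invariant under isometries. The pendulum thus starts and ends at rest, so it moves on a geodesic through $e$. Its signed distance $\theta$ from $e$ satisfies
$$\ddot\theta+\gamma^2\sin\theta=0\quad\text{or}\quad\ddot\theta+\gamma^2\sinh\theta=0,\qquad\dot\theta(0)=\dot\theta(1)=0.\tag{4.5}$$
The opposite sign in the second equation admits no non-constant solution with these boundary conditions. The first equation is Euler's elastica. The second is the saddle-point equation of Ref. [8]; see also Ref. [15].

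Substitute $\kappa\sin^2\varphi$ for $\sin^2(\theta/2)$ or for $-\sinh^2(\theta/2)$, respectively. Then
$$\dot\varphi=\gamma\sqrt{1-\kappa\sin^2\varphi},\qquad \tfrac14\dot\theta^2=\gamma^2|\kappa|\cos^2\varphi .$$
A solution with $j$ half-periods has $\gamma=2j\mathbf K$. Its length $N_1$ or $M_1$ is $|2\mathbf E/\mathbf K-1|$, and its action is $j^2\mathcal S(\mathbf E/\mathbf K)$.

The ratio $\mathbf E/\mathbf K$ decreases from $\infty$ to $0$ as $\kappa$ increases. The standard derivatives of $\mathbf K$ and $\mathbf E$ give $|\mathcal S'|=4\mathbf K^2$. Together with $\mathcal S(1)=0$, this yields
$$0<\mathcal S'<\pi^2\quad(u>1);\qquad \mathcal S'<-\pi^2,\quad(u\mathcal S)'=-4(1-\kappa)\mathbf K^2<0\quad(u<1).\tag{4.6}$$
The minimum is therefore attained at $j=1$ with the constraint saturated, which proves (4.4).

Equation (4.6) also gives $\mathcal S(\frac12)>\pi^2/2>\mathcal S(\frac32)$. Thus $\tau_c$ is unique and lies in $(\frac12,1)$, and $\mathcal S_*\le\mathcal S(\tau_c)<\mathcal S(\frac12)$ on $(0,1)$. Finally, rescaling time in (4.4) gives, for every path and every $s>0$,
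$$I\ge\frac{\mathcal S(u)+\mathcal S(v)}s,\qquad u=\frac{s+M_s}{2s}\ge1,\qquad v=\frac{s+N_s}{2s}\in[\tfrac12,1].\tag{4.7}$$

## V. THE LARGE-$g$ LIMIT OF THE FORM FACTOR

Fix $\tau>0$, put $a=2\tau$, and consider paths on $[0,a+2]$. Let $\eta>0$ be small, depending only on $\tau$. Choose a smooth function $0\le\chi\le1$ that vanishes below $\eta$ and equals 1 above $2\eta$. Write $f=f_+-f_-+f_0$, where $f_\pm\ge0$ are defined by
$$\int hf_\pm\,da=\mathbb E\,\frac{\chi(N_s)\,h(M_s\pm N_s)}{M_sN_s}.\tag{5.1}$$
Define
$$T_j=\int_0^1(1-s)f_j\,ds\quad(j=\pm,0),\qquad T_c=\int_1^\infty(s-1)f_+\,ds,\qquad \mathcal R=T_+-T_c-\frac2{a^2}+\frac1a .$$
Equation (4.2) then takes two equivalent forms:
$$K-1=2\tau^2(T_--T_+-T_0),\qquad K-\tau=2\tau^2(T_--T_c-T_0-\mathcal R).\tag{5.2}$$
By Appendix B, all five functions are smooth in $a>0$. Each derivative is bounded by a power of $g$, locally uniformly in $a$.

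*Removal of the ramp.* We first show that $\mathcal R$ comes only from paths whose spherical part has almost zero integral. Let $h$ be smooth and supported in $[a-\delta,a+\delta]$, with $\delta$ small.

Regard $\xi=(\mathbf M,\mathbf N)$ as a point of $\mathbb R^{1,5}$. Then $V=(X,Y)$ is a null vector, and all points used below lie in the forward cone $M\ge N$. The function
$$\phi(\xi)=\frac{\chi(N)\,h(M+N)}{MN}$$
is smooth near this cone and bounded on it. It solves the wave equation except where $\eta\le N\le2\eta$:
$$\psi\equiv(\nabla^2_{\mathbf N}-\Box_{\mathbf M})\phi=\frac{\chi''h+2\chi'h'}{MN}.\tag{5.3}$$

Evaluate $\phi$ at $(\mathbf M+r_1X,\mathbf N+r_2Y)$. In these polar coordinates,
$$r_1^2\,\Box_{\mathbf M}=\partial_{r_1}r_1^2\partial_{r_1}-\nabla_X^2,\qquad r_2^2\,\nabla_{\mathbf N}^2=\partial_{r_2}r_2^2\partial_{r_2}+\nabla_Y^2 .$$
On the diagonal $r_1=r_2=r$ it follows that
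$$(\nabla_X^2+\nabla_Y^2)\phi=r^2\psi+\frac d{dr}\big[r^2(\partial_{r_1}-\partial_{r_2})\phi\big].$$
Let $G(\xi,V)=\int_0^\infty\phi(\xi+rV)\,dr$. The integrand vanishes for $r>a+\delta$, so
$$V\cdot\partial_\xi G=-\phi,\qquad(\nabla_X^2+\nabla_Y^2)G=\int_0^\infty r^2\psi(\xi+rV)\,dr .\tag{5.4}$$
The second relation is in the spirit of John's equation for ray transforms [18].

Put $\xi_s=(\mathbf M_s,\mathbf N_s)$ and
$$\varepsilon(r',s)=t\,\mathbb E\int_0^\infty r^2\psi(r'V_0+\xi_s+rV_s)\,dr .$$
Both $G$ and the right-hand sides of (5.4) are bounded. Itô's formula therefore gives
$$\partial_s\,\mathbb E\,G(r'V_0+\xi_s,V_s)=-\mathbb E\,\phi(r'V_0+\xi_s)+\varepsilon(r',s).\tag{5.5}$$
All terms vanish when $r'+s>a+\delta$. Integrate (5.5) over $s$, first as it stands and then at $r'=0$ with weight $s$:
$$\int_0^\infty\mathbb E\,\phi(r'V_0+\xi_s)\,ds=\int_{r'}^\infty\frac{h(2r)}{r^2}\,dr+\int_0^\infty\varepsilon(r',s)\,ds,\tag{5.6}$$
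$$\int_0^\infty s\,\mathbb E\,\phi(\xi_s)\,ds=\iint\mathbb E\,\phi(\xi_s+r'V_s)\,dr'ds+\int_0^\infty s\,\varepsilon(0,s)\,ds .\tag{5.7}$$

Modulo isometries, the path on $[0,s]$ has the same law as its time reversal. Since $\phi$ is invariant under isometries, we may replace $V_s$ by $V_0$ in (5.7). The double integral is then the integral of (5.6) over $r'$.

Subtract (5.7) from (5.6) at $r'=0$. The left-hand side becomes $\int h\,(T_+-T_c)\,da$. The terms without $\varepsilon$ give $\int h\,(2/a^2-1/a)\,da$. We arrive at the exact formula
$$\int h\,\mathcal R\,da=\int_0^\infty(1-s)\,\varepsilon(0,s)\,ds-\iint\varepsilon(r',s)\,dr'ds .\tag{5.8}$$

*Upper bounds.* Let $F$ be any of the five functions. Equations (4.3), (5.1), (5.3) and (5.8) give
$$\Big|\int hF\,da\Big|\le C_\eta\,\|h\|_{C^1}\,\mathbb P(\Omega).$$
The closed event $\Omega$ requires the following for some $s$ in the relevant range of integration.

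- For $T_\pm$ and $T_c$: $|M_s\pm N_s-a|\le\delta$, with the upper sign for $T_c$.
- For $T_0$: $N_s\le2\eta$ and $|M_s-a|\le\delta+2\eta$.
- For $\mathcal R$: the same two conditions for the point $r'V_0+\xi_s+rV_s$, with some $r,r'\ge0$ such that $r'+s+r\le a+\delta$.

These averaged bounds imply pointwise ones. Take for $h$ a mollifier centered at $a$, of width $b=e^{-\epsilon g}$, whose moments of orders $1,\dots,j-1$ vanish. Then
$$|F(a)|\le Cb^{-2}\,\mathbb P(\Omega)+C_jg^{C_j}b^j .$$
Choosing $\epsilon$ small and then $j$ large gives $|F(a)|\le\exp[-g\inf_\Omega I+o(g)]$.

Because $I$ has compact level sets, $\inf_\Omega I$ tends to its value at $\delta=0$ as $\delta\to0$. For $T_0$ and $\mathcal R$ the same holds as $\delta,\eta\to0$. We bound these limiting values using (4.6) and (4.7).

- For $T_-$ we have $s\le1$ and $u-v=\tau/s$. Hence
$$I\ge\mathcal S(u)+\pi^2(1-v)\ge\mathcal S(u+1-v)\ge\mathcal S(1+\tau).$$
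- For $T_+$ with $\tau\ge1$ we have $s\le1$ and $u+v-1=\tau/s$. Hence $u\ge\tau$ and $I\ge\mathcal S(\tau)$.
- For $T_c$ with $\frac12<\tau<1$ we have $s\ge1$ and $v\le\tau/s\le\tau$. Hence $I\ge v\mathcal S(v)/\tau\ge\mathcal S(\tau)$. For $\tau\le\frac12$, $T_c$ vanishes.
- For $T_0$ we have $s\le1$, $v=\frac12$ and $u\ge\tau+\frac12$. Hence $I\ge\mathcal S(\frac12)$, and $I\ge\mathcal S(\frac12)+\mathcal S(\tau)$ if $\tau\ge1$. In both ranges the bound exceeds $\mathcal S_*(\tau)$.
- For $\mathcal R$, the point $r'V_0+\xi_s+rV_s$ is the integral of a path extended by constant pieces at both ends. The extension costs no action. Its duration is at most $M=2\tau$, and it has $N=0$. Hence $I\ge\mathcal S(\frac12)/(2\tau)$. For $\tau\le\frac12$ this is at least $\mathcal S(\frac12)$. For $\frac12<\tau<1$ it exceeds $\mathcal S(\tau)$, since $u\mathcal S(u)$ decreases strictly.

For small enough $\eta$, the term $T_0$ is thus exponentially smaller than $e^{-g\mathcal S_*}$. So is $\mathcal R$ when $\tau<1$.

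*Lower bounds.* Consider one of the non-negative functions $T_-,T_+,T_c$. Let $[s_1,s_2]$ lie in the interior of its range of integration. Suppose that a path of action $I$ has $N_s>2\eta$ on this interval, and that the relevant combination $M_s\pm N_s$ is below $a$ at $s_1$ and above $a$ at $s_2$.

The same then holds in a uniform neighborhood of the path, where $M_s\pm N_s$ is uniformly Lipschitz on $[s_1,s_2]$. For every $h\ge0$ supported close enough to $a$, all these paths satisfy
$$\int_{s_1}^{s_2}h(M_s\pm N_s)\,ds\ge c\int h .$$
Insert this in (5.1) and shrink the support of $h$. The value of the function at $a$ is at least a constant times the probability of the neighborhood, and hence at least $e^{-gI+o(g)}$.

Suitable paths are the minimizers in (4.4), continued as constants beyond $s=1$.

- For $T_-$, keep $Y$ constant and take $u$ slightly above $1+\tau$. Choose $s_1$ small and $s_2$ just below 1.
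- For $T_+$ with $\tau\ge1$, do the same with $u$ slightly above $\tau$.
- For $T_c$ with $\frac12<\tau<1$, keep $X$ constant and take $v$ slightly below $\tau$. Choose $s_1$ just above 1 and $s_2=2\tau$. On this interval $N_s\ge(2v-1)|\sin\theta(1)|>0$.

In each case the lower bound on $N_s$ is uniform as $u$ or $v$ approaches its limit, so one small $\eta$ suffices. The upper and lower bounds match:
$$\lim_{g\to\infty}\frac{\ln T_-}g=-\mathcal S(1+\tau),\qquad\lim_{g\to\infty}\frac{\ln T_c}g=-\mathcal S(\tau)\ \ (\tfrac12<\tau<1),\qquad\lim_{g\to\infty}\frac{\ln T_+}g=-\mathcal S(\tau)\ \ (\tau\ge1).$$
In (5.2), $T_-$ therefore dominates for $\tau<\tau_c$, $T_c$ for $\tau_c<\tau<1$, and $T_+$ for $\tau\ge1$. At $\tau_c$ the upper bounds still apply. This proves (c). ∎

## VI. CONCLUSIONS

For level correlations in a unitary wire, the question of Ref. [4] has a positive answer. The Borel sum of the fermionic replica expansion contains the inhomogeneous non-compact saddle point. It governs the correction to the plateau and also the correction to the ramp up to $\tau_c$. Between $\tau_c$ and the Heisenberg time a compact saddle point takes over.

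The result also shows the limits of expanding about homogeneous saddle points. No finite order sees any correction at $\tau\ne0,1$. Since $\mathcal S(1+x)=\pi^2|x|(1-x/2+\dots)$, the Gaussian formula (1.2) keeps only the tangents of $\mathcal S_*$ at $\tau=0$ and $\tau=1$. By (4.6), it has the wrong exponent or the wrong sign at every fixed positive $\tau\ne1$. The sign is wrong throughout $\frac12<\tau<\tau_c$.

Our statements concern the σ model, and we have not addressed its microscopic derivation. The prefactors in (1.4), the other symmetry classes and higher dimensions are left open.

## APPENDIX A: BOREL SUMMATION

Let $\operatorname{Re}t>0$ and $|t|\le1$. Let $z$ lie in a bounded sector $|\arg z|\le\vartheta<\pi/2$. On $L^2[1,\infty)$, the form sum $H=-t\mathcal D-z\lambda$ generates contractions that depend analytically on $t$ and $z$. Define $u_s=e^{sH}1$ by Duhamel's formula,
$$u_s=e^{-sz\lambda}-t\int_0^se^{(s-s')H}\mathcal De^{-s'z\lambda}\,ds' .$$
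For $t>0$ this is the Feynman–Kac expectation. Iteration gives
$$u_s-\sum_{k<\ell}t^ku_s^{(k)}=-t^\ell\int_0^se^{(s-s')H}\mathcal Du_{s'}^{(\ell-1)}\,ds' .\tag{A.1}$$

We claim that, for $0<s\le1$,
$$\|u_s^{(k)}\|_2+\|\mathcal Du_s^{(k)}\|_2\le C^{k+1}k!\,|sz|^{-1/2}.\tag{A.2}$$
By scaling it suffices to take $s=1$. Put $y=z\lambda$. Then $e^yu_1^{(k)}$ is an integral over a simplex of volume $1/k!$. Its integrand is a product of $k$ operators $(\partial_y-s_i)(y^2-z^2)(\partial_y-s_i)$, with $0\le s_i\le1$, applied to 1.

Give the polynomial $\sum c_jy^j$ the norm $\sum|c_j|\,j!R^j$. The $i$-th operator acts on polynomials of degree at most $2i-2$, where its norm is at most $Ci^2$. For large fixed $R$ we also have $\|y^je^{-y}\|_2\le Cj!R^j|z|^{-1/2}$. These facts prove (A.2).

Now $2zZ_-=z\int u_{1/2}^2\,d\lambda$. By (A.1) and (A.2), its remainder of order $\ell$ is at most $C^{\ell+1}\ell!\,|t|^\ell$, uniformly in the sector. The same argument on $[-1,1]$ applies to $2zZ_+$, and hence the bound holds for $W$.

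Passing to $W''(sz,st)$ by Cauchy's estimate costs a factor $Cs^{-2}$. For $\ell\ge2$ this is absorbed by $|st|^\ell$. Thus (3.7) is analytic in $t$ and obeys a remainder bound of the same form.

The Nevanlinna–Sokal theorem [19] states that a function analytic in the disc $|t-\frac12|<\frac12$, with such uniform remainder bounds, equals the Borel sum of its expansion there.

## APPENDIX B: SMOOTHNESS OF THE FORM FACTOR

Wei's theorem [20] states that an m-accretive operator $P$ satisfies $\|e^{-P}\|\le e^{\pi/2-\beta}$. Here $\beta$ is the infimum of $\|(P-iy)w\|$ over real $y$ and unit vectors $w$ in its domain.

Take $P=-t\mathcal D+i\omega\lambda$ on $[-1,1]$, with $t>0$ and $\omega$ real. Regard $w$ as a function on the sphere, and put $b=1+\|(P-i\omega y)w\|/t$. Pairing with $w$ gives $\|\nabla w\|^2\le b$. If $|y|\ge2$, it also gives $b\ge1+|\omega|/t$.

If $|y|\le2$, pairing with $(\lambda-y)w$ and taking the imaginary part gives $\|(\lambda-y)w\|^2\le4bt/|\omega|$. Ladyzhenskaya's inequality gives $\|w\|_4^2\le Cb^{1/2}$. Splitting the sphere at $|\lambda-y|=d$, we obtain
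$$1\le C(db)^{1/2}+\frac{4bt}{|\omega|d^2}.$$
The choice $d=c/b$ yields $b^3\ge c'|\omega|/t$. Therefore
$$|Z_+(i\omega,t)|\le\exp\big(\tfrac\pi2+t-c\,t^{2/3}|\omega|^{1/3}\big).\tag{B.1}$$

By (4.1), $Z_+(is\omega,st)$ is the characteristic function of the projection of $\mathbf N_s$ on a uniformly random axis. By (B.1) this projection has a smooth density $\rho_s$. For bounded $s$ and $g\ge1$, each derivative of $\rho_s$ is bounded by a constant times a power of $g/s$.

Put $q_s=-2\rho_s'$. This function is odd and supported in $[-s,s]$, and $rq_s(r)$, $r>0$, is the density of $N_s$. By independence,
$$f(a,s)=\mathbb E\big[q_s(a-M_s)/M_s\big].\tag{B.2}$$
The functions $f_\pm$ and $f_0$ have the same form, with smooth cutoffs multiplying $q_s$.

For $s\le a/4$, only paths with $M_s\ge3s$ contribute. By scaling and Schilder's theorem, they have probability at most $Ce^{-cg/s}$. We may therefore differentiate under the $s$ integrals. This gives smoothness for $a>0$ and the polynomial bounds used in Section V.

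Finally, $\int a^2|f|\,da\le8\,\mathbb E[M_s/s]\,\mathbb E[s/N_s]$. For $s\le1$ the first expectation is at most $e^{2t}$. By scaling, the second is bounded if $\mathbb E[1/N_1]$ is bounded for $t\le1$. This follows from
$$\mathbb E[1/N_1]\le2+d\,\sup|q_1|+d^{-1}\,\mathbb P(N_1\le\tfrac12),$$
with $d$ a high power of $t$. Fubini's theorem now justifies (4.2).

## APPENDIX C: COMPARISON WITH SUPERSYMMETRY

Let $\lambda_1\ge1$, $|\lambda_2|\le1$ and $\lambda_{12}=\lambda_1-\lambda_2$. In our units the supersymmetric transfer-matrix method [13,14] leads to
$$S_2-1=-\int_0^1dx\int\frac{d\lambda_1d\lambda_2}{\lambda_{12}}\,\partial_z(\Psi_x\Psi_{1-x}),\tag{C.1}$$
$$\partial_x\Psi=\lambda_{12}\big[t(\mathcal D_2-\mathcal D_1)-z\lambda_{12}\big]\lambda_{12}^{-1}\Psi,\qquad\Psi_0=1 .$$
The separation of variables in this operator is known [21]. The solution is
$$\Psi_x=1-z\lambda_{12}\int_0^xU_s\,ds,\qquad U_s=e^{s[t(\mathcal D_2-\mathcal D_1)-z\lambda_{12}]}1 .$$
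Cut off (C.1) at $\lambda_1=R$, and denote the resulting $\lambda$ integral by $\langle\cdot\rangle_R$. Substitution turns its right-hand side into
$$\int_0^1ds\,(1-s)\,\partial_z\Big\langle2zU_s-z^2\lambda_{12}\int_0^sU_xU_{s-x}\,dx\Big\rangle_R .\tag{C.2}$$
For fixed $s>0$ and $R\to\infty$, the factor following $(1-s)$ tends to $\partial_z^2\big(z^2\langle U_s\rangle_\infty\big)=W''(sz,st)$.

To exchange the limit with the $s$ integral, subtract the value at $t=0$. Let $\varrho$ be the maximal displacement of $X$ on $[0,1]$, which has all exponential moments. Duhamel's formula gives, locally uniformly in $z$,
$$|U_s-e^{-sz\lambda_{12}}|\le Cs\,\mathbb E\exp(-cs\lambda_1e^{-\varrho})\le C's\,(1+s\lambda_1)^{-3}.$$
The subtracted integrand of (C.2) is therefore bounded uniformly in $s$ and $R$. At $t=0$, both (C.1) and (3.7) give $S_2-1=(1-e^{-2z})/z^2$. By dominated convergence they agree for $t>0$ as well.

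## REFERENCES

1. K. B. Efetov, Adv. Phys. **32**, 53 (1983).
2. J. J. M. Verbaarschot and M. R. Zirnbauer, J. Phys. A **18**, 1093 (1985).
3. A. Kamenev and M. Mézard, J. Phys. A **32**, 4373 (1999); Phys. Rev. B **60**, 3944 (1999).
4. I. V. Yurkevich and I. V. Lerner, Phys. Rev. B **60**, 3955 (1999).
5. M. R. Zirnbauer, arXiv:cond-mat/9903338.
6. E. Kanzieper, Phys. Rev. Lett. **89**, 250201 (2002).
7. K. Splittorff and J. J. M. Verbaarschot, Phys. Rev. Lett. **90**, 041601 (2003); arXiv:hep-th/0310271.
8. B. A. Muzykantskii and D. E. Khmelnitskii, Phys. Rev. B **51**, 5480 (1995).
9. V. E. Kravtsov and A. D. Mirlin, JETP Lett. **60**, 656 (1994).
10. A. D. Mirlin, Phys. Rep. **326**, 259 (2000).
11. B. L. Altshuler and B. I. Shklovskii, Sov. Phys. JETP **64**, 127 (1986).
12. A. V. Andreev and B. L. Altshuler, Phys. Rev. Lett. **75**, 902 (1995).
13. A. Altland and D. Fuchs, Phys. Rev. Lett. **74**, 4269 (1995).
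14. T. Micklitz, arXiv:1611.07271; M. Marinho and T. Micklitz, arXiv:1711.00151.
15. E. Kanzieper and V. E. Kravtsov, arXiv:cond-mat/9907041.
16. A. Altland, A. Kamenev and C. Tian, arXiv:cond-mat/0505328.
17. R. C. Kraaij, F. Redig and R. Versendaal, Stochastic Process. Appl. **129**, 4294 (2019).
18. F. John, Duke Math. J. **4**, 300 (1938).
19. A. D. Sokal, J. Math. Phys. **21**, 261 (1980).
20. D. Wei, Sci. China Math. **64**, 507 (2021).
21. B. Rejaei, Phys. Rev. B **53**, R13235 (1996); M. A. Skvortsov and P. M. Ostrovsky, JETP Lett. **85**, 72 (2007).
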